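\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\Contract}{\textnormal{\textsc{Contract}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal tensor methods for strongly convex strongly concave\\
saddle point problems with a Lipschitz mixed Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $p$-th order methods, $p\ge2$, for $\mu$-strongly-convex-strongly-concave saddle point problems (SPP). Let $L_p$ be the Lipschitz constant of the $p$-th derivative of the objective, $H$ that of its mixed Hessian, and $R$ a bound on the initial distance to the solution. Put $\kappa=L_pR^{p-1}/\mu$ and $\chi=HR/\mu$. We give a method that reaches duality gap $\e_G$ in
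\[
O\Big(\min\Big\{\kappa^{\frac2{3p-1}},\ \kappa^{\frac2{3p+1}}(1+\chi)^{\frac4{5(3p+1)}}\Big\}+\log\log\frac{\mu R^2}{\e_G}\Big)
\]
oracle calls, and we prove that the leading term is optimal among deterministic methods for every $\chi$. The best earlier bound is the first entry of the minimum. For $p=2$, where one can always take $\chi\le\kappa$, we replace $\kappa^{2/5}$ by $\kappa^{2/7}(1+\chi)^{4/35}$. We also obtain matching bounds for gradient norm minimization. The upper bounds extend to unconstrained monotone variational inequalities, with $H$ the Lipschitz constant of the skew-symmetric part of the Jacobian.
\end{abstract}

\section{Introduction}

We consider the saddle point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}g(x,y),
\end{equation}
where $g$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. With $z=(x,y)$ and $F=(\nabla_xg,-\nabla_yg)$, it becomes a strongly monotone variational inequality (VI) on the whole space, that is, the equation
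\begin{equation}\label{eq:vi}
F(z^*)=0.
\end{equation}
We also consider the task of making $\|\nabla g(z)\|=\|F(z)\|$ small when $g$ is merely convex-concave. In this section $\kappa=L_pR^{p-1}/\mu$, where $L_p$ is the Lipschitz constant of $\nabla^pg$ and $R$ bounds the initial distance to the solution.

For convex minimization, the optimal exponent in the complexity of $p$-th order (tensor) methods is $2/(3p+1)$. See \cite{MS13,KG22,CHJJS22} for upper bounds and \cite{ASS19,KS20} for lower bounds. The last two papers also show that an additive term $\log\log(1/\e)$ is unavoidable in the strongly convex case.

For SPP and VIs, the methods of \cite{MS12,BL22} have exponent $2/(p+1)$. Ostroukhov, Kamalov, Dvurechensky and Gasnikov \cite{OKDG20} restarted the method of \cite{BL22} and combined it with a local Newton-type method. Assuming in addition that $\nabla g$ and $\nabla^2g$ are Lipschitz, with constants $L_1$ and $L_2$, they obtained the complexity
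\begin{equation}\label{eq:old}
O\Big(\kappa^{\frac2{p+1}}\log\frac{L_2R\max\{1,L_1/\mu\}}{\mu}+\log\log\frac1{\e_G}\Big).
\end{equation}
The logarithmic factor was removed in \cite{JM22}; see also \cite{LJ22}. The exponent was then lowered in \cite{CLLZ25,CZLLLZ26,CZWLCZ26}, and finally to $2/(3p-1)$ in \cite{ZWZFLL26,ZCPLYZ26,JY26}, where \cite{ZCPLYZ26} has no logarithmic loss. These results are stated for monotone problems, and restarts turn them into
\begin{equation}\label{eq:sota}
O\big(\kappa^{\frac2{3p-1}}+\log\log(1/\e_G)\big).
\end{equation}
We regard \eqref{eq:sota} as the state of the art. Its exponent cannot be improved by a bound that involves $\kappa$ alone \cite{CZLLLZ26,ZWZFLL26,JY26,Li26}.

The bound \eqref{eq:sota} treats all nonlinearity of $g$ alike, whether or not it couples the two players. For first-order methods the role of the coupling is understood: Wang and Li \cite{WL20} obtained a faster rate when $\|\nabla^2_{xy}g\|$ is small, and Podlipnova et al.\ \cite{Pod26} recently determined the exact complexity. A tensor method observes $\nabla^2_{xy}g$, so the natural parameter for it is the Lipschitz constant $H$ of this matrix. One can always take $H\le L_2$, so $H$ is finite under the assumptions of \cite{OKDG20}. It can be far smaller than $L_2$, since it is unchanged by adding $f_1(x)+\la Bx,y\ra-f_2(y)$ to $g$. Put $\chi=HR/\mu$ and
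\begin{equation}\label{eq:N}
\cN(\kappa,\chi):=\min\Big\{\kappa^{\frac2{3p-1}},\ \kappa^{\frac2{3p+1}}(1+\chi)^{\frac4{5(3p+1)}}\Big\}.
\end{equation}
Our contribution has three parts.

Firstly, we solve \eqref{eq:spp} and \eqref{eq:vi} in $O(\cN(\kappa,\chi)+\log\log(1/\e_G))$ calls of the usual $p$-th order oracle (Theorem~\ref{th:main}). No decomposition of $g$ is supplied to the method. The bound is never worse than \eqref{eq:sota}, and its leading term is of smaller order whenever $1+\chi=o(\kappa^{5/(3p-1)})$. For $p=2$ and large $\kappa$, this condition is just $H=o(L_2)$. For bounded $\chi$ the problem is no harder than minimization.

Secondly, for convex-concave problems we reach $\|\nabla g\|\le\e_\nabla$ in $O(1+\cN(L_pR^p/\e_\nabla,HR^2/\e_\nabla))$ calls (Theorem~\ref{th:grad}). The corresponding bound in \cite{OKDG20} is $\tilde O((L_pR^p/\e_\nabla)^{2/(p+1)})$.

Thirdly, we prove that every deterministic method needs $\Omega(\cN(\kappa,\chi))$ calls (Theorem~\ref{th:lower}). In particular, the product in \eqref{eq:N} cannot be replaced by the sum $\kappa^{2/(3p+1)}+\chi^{2/5}$. For example, if $p=2$ and $\chi=\sqrt\kappa$, then \eqref{eq:sota} gives $\kappa^{14/35}$, the sum would give $\kappa^{10/35}$, and the true order is $\kappa^{12/35}$.

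Several ingredients come from earlier work. The plan of restarts followed by local steps is that of \cite{OKDG20}. Our basic iteration has two modes. One is the anchored proximal iteration of \cite{ZCPLYZ26,JY26}. The other is the accelerated proximal iteration of \cite{MS13}, with a skew linear term handled in the spirit of \cite{CLO17}. Prescribed step sizes with amortized inner costs appear in \cite{KG22,ZCPLYZ26}, doubling of the inner radius in \cite{ZCPLYZ26}, and accumulated regularization in \cite{AZ18,CL24}. In the upper bound, what we add is an analysis of the second mode for operators that are not gradients, and a recursion that joins the modes without logarithmic loss. The lower bound borrows from \cite{Pod26} the idea of hiding long-range links along a chain. Their links are hidden from gradients. Ours must be hidden from derivatives of all orders, which requires a different construction.

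Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:core} develops the basic method, Section~\ref{sec:restart} adds restarts and local convergence, Section~\ref{sec:grad} treats the gradient norm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of multilinear maps. The integer $p\ge2$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$. One oracle call at $z$ returns $F(z),\nabla F(z),\dots,\nabla^{p-1}F(z)$. Complexity means the number of such calls.

The duality gap of \eqref{eq:spp} is $G(x,y)=\max_{y'}g(x,y')-\min_{x'}g(x',y)$. Strong convexity and strong concavity give
\begin{equation}\label{eq:gap}
\frac\mu2\|z-z^*\|^2\le G(z)\le\frac1{2\mu}\|F(z)\|^2.
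\end{equation}
The skew-symmetric part of the Jacobian is denoted by $S_F(z):=\frac12(\nabla F(z)-\nabla F(z)^\top)$.

\subsection{Assumptions}

\begin{assumption}\label{as:mu}
$\la F(z)-F(z'),z-z'\ra\ge\mu\|z-z'\|^2$ for all $z,z'$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:L}
$\|\nabla^{p-1}F(z)-\nabla^{p-1}F(z')\|\le L_p\|z-z'\|$ for all $z,z'$.
\end{assumption}
\begin{assumption}\label{as:H}
$\|S_F(z)-S_F(z')\|\le H\|z-z'\|$ for all $z\ne z'$, where $H\in[0,\infty]$.
\end{assumption}

For $H=\infty$ the last assumption is void. For SPP, $S_F$ has zero diagonal blocks and off-diagonal blocks $\nabla^2_{xy}g$ and $-(\nabla^2_{xy}g)^\top$. Hence Assumption~\ref{as:H} says exactly that $\nabla^2_{xy}g$ is $H$-Lipschitz.

Recall that a continuous $\mu$-strongly monotone operator has a unique zero $z^*$, and $\|z-z^*\|\le\|F(z)\|/\mu$ for all $z$. The regularized Taylor model of $F$ at $c$ is
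\[
F_c(z):=\sum_{i=0}^{p-1}\frac1{i!}\nabla^iF(c)[z-c]^i+\frac{L_p}{(p-1)!}\|z-c\|^{p-1}(z-c).
\]
Its zero $\mathcal T_F(c)$ is the tensor step, which costs one oracle call. The following properties are standard.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:mu} and~\ref{as:L}, the point $z^+=\mathcal T_F(c)$ is well defined, and
\[
\|z^+-z^*\|\le\frac{2L_p}\mu\|c-z^*\|^p,\qquad\|F(z^+)\|\le2L_p\|z^+-c\|^p.
\]
\end{lemma}
\begin{proof}
The Jacobian of the Taylor polynomial differs from $\nabla F(z)$ by at most $L_p\|z-c\|^{p-1}/(p-1)!$ in norm. The Jacobian of the last term of $F_c$ is at least this number times the identity. So $F_c$ is $\mu$-strongly monotone. Taylor's theorem also gives $\|F(z)-F_c(z)\|\le2L_p\|z-c\|^p$. Apply this at $z^*$ and at $z^+$.
\end{proof}

\section{Main results}

We first build two procedures that call each other. One divides the distance to the solution by four, and the other makes the norm of the operator small. Both upper bounds follow from them. The lower bound is independent of these procedures and comes last.

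\subsection{An accelerated proximal method with two modes}\label{sec:core}

To a pair $(\kappa,\chi)$ we attach the numbers
\begin{equation}\label{eq:sizes}
\nu=\kappa^{\frac2{3p-1}},\quad m=(10^4\chi)^{2/5},\quad n=\min\{\nu,\max\{1,m\}\},\quad\Phi=(\kappa n)^\alpha=\nu^{1-\alpha}n^\alpha,
\end{equation}
where $\alpha=2/(3p+1)$. The function $\Phi(\kappa,\chi)$ is nondecreasing in both arguments and is within a constant factor of $\cN(\kappa,\chi)$. If $\kappa>1$, then $1\le n\le\Phi$. We also fix
\[
C_0=64\cdot3^{p+1}(p+1)^{p+1},\qquad\Lambda=384\,C_0^2.
\]

\begin{algorithm}[ht]
\caption{$\Contract(F,\mu,z_0,R)$}\label{alg:contract}
\begin{algorithmic}[1]
\STATE \textbf{Input} $\mu$-strongly monotone $F$, $z_0$, $R$, such that $\kappa:=L_pR^{p-1}/\mu>1$. Put $\chi:=HR/\mu$.
\STATE If $m\le1$, set $Q(z)=S_F(z_0)z$ and $N=\Phi$ (\emph{gradient mode}).
\STATE If $m>1$, set $Q=F$ and $N=n$ (\emph{anchor mode}).
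\STATE Set $T=\lceil\Lambda N\rceil$, $\rho=R/\sqrt T$, $w_0=z_0$, and the budget $\beta=64T$.
\STATE Set $A_k=\frac{64}\mu(k/T)^{p+1}$, $a_k=A_{k+1}-A_k$, $\tau_k=a_k/A_{k+1}$.
\FOR{$k=0,\dots,T-1$}
\STATE Define $\Psi_k(u)=u-w_k+a_kF(z)+A_k(Q(z)-Q(z_k))$, where $z=z_k+\tau_k(u-z_k)$.
\FOR{$j=0,1,2,\dots$}
\STATE Decrease $\beta$ by $4^j$. If $\beta<0$, \textbf{return} $z_0$.
\STATE $u_k=\Solve(\Psi_k,w_k,2^j\rho,\rho)$. If $\|\Psi_k(u_k)\|\le\rho$, \textbf{break}.
\ENDFOR
\STATE $z_{k+1}=z_k+\tau_k(u_k-z_k)$, \ $w_{k+1}=u_k-\Psi_k(u_k)$.
\ENDFOR
\RETURN $z_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Solve(F,c_0,R,\e)$}\label{alg:solve}
\begin{algorithmic}[1]
\STATE \textbf{Input} monotone $F$, $c_0$, $R$, $\e$. Put $F^{(-1)}=F$.
\FOR{$t=0,1,2,\dots$}
\STATE $R_t=4^{-t}R$, \ $\sigma_t=2^t\e/(3^{p+1}R)$, \ $F^{(t)}(z)=F^{(t-1)}(z)+\sigma_t(z-c_t)$.
\STATE If $L_pR_t^{p-1}\le\sigma_t$, \textbf{return} $\mathcal T_{F^{(t)}}(c_t)$.
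\STATE $c_{t+1}=\Contract(F^{(t)},\sigma_t,c_t,R_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithms~\ref{alg:contract} and~\ref{alg:solve}, every operator is passed together with its constants from Assumptions~\ref{as:L} and~\ref{as:H}. For $F^{(t)}$ they are those of $F$. The operator $\Psi_k$ is $1$-strongly monotone, and its constants are
\begin{equation}\label{eq:const}
A_{k+1}\big(\tau_k^pL_p,\ \tau_k^2H\big)\ \text{ in anchor mode},\qquad
A_{k+1}\big(\tau_k^{p+1}L_p,\ \tau_k^3H\big)\ \text{ in gradient mode}.
\end{equation}
The extra factor $\tau_k$ is what makes gradient mode faster. One oracle call for $F$ yields one for $F^{(t)}$ or $\Psi_k$. Indeed, $F(z_k)$ is known from the preceding test in line~10, and it is not needed for $k=0$ because $A_0=0$.

The radius passed to a procedure may be a wrong guess. We say that a call of \Contract{} is \emph{correct} if it terminates and, in case $\|z_0-z^*\|\le R$, returns a point within $R/4$ of $z^*$. A call of \Solve{} is \emph{correct} if it terminates and, in case $F$ has a zero within $R$ of $c_0$, returns $z$ with $\|F(z)\|\le\e$.

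\begin{lemma}\label{lem:solve}
A call of \Solve{} is correct if all the calls of \Contract{} that it makes are correct. Put
\begin{equation}\label{eq:prime}
\kappa'=3^{p+1}L_pR^p/\e,\qquad\chi'=3^{p+1}HR^2/\e.
\end{equation}
There are no such calls if $\kappa'\le1$. Otherwise their parameters satisfy $\kappa_t\le\kappa'$, $\chi_t\le\chi'$ and $\sum_t\Phi(\kappa_t,\chi_t)\le3\Phi(\kappa',\chi')$.
\end{lemma}
\begin{proof}
We have $\kappa_t=2^{-(2p-1)t}\kappa'$ and $\chi_t=8^{-t}\chi'$, and the loop stops as soon as $\kappa_t\le1$. Since $(2p-1)\alpha\ge6/7$ and $\sum_t2^{-6t/7}<3$, the claims about the parameters follow.

Suppose that $F^{(t-1)}$ has a zero $z^*_{t-1}$ within $R_t$ of $c_t$, as is assumed for $t=0$. Let $z_t^*$ be the zero of $F^{(t)}$. Monotonicity of $F^{(t-1)}$ gives $\la c_t-z_t^*,z_t^*-z_{t-1}^*\ra\ge0$, so $\|c_t-z_t^*\|\le\|c_t-z^*_{t-1}\|\le R_t$. If the loop continues, then $\|c_{t+1}-z_t^*\|\le R_{t+1}$, so the supposition propagates, and $\|c_{t+1}-c_t\|\le\frac54R_t$.

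Let $t$ be the last index and $z$ the output. Lemma~\ref{lem:step} gives $\|z-c_t\|\le3R_t$ and $\|F^{(t)}(z)\|\le2\cdot3^p\sigma_tR_t$. By backward induction, $\|z-c_i\|\le3R_i$ for all $i\le t$. Therefore
\[
\|F(z)\|\le2\cdot3^p\sigma_tR_t+3\sum_{i\le t}\sigma_iR_i\le(2\cdot3^p+6)\sigma_0R\le\e.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:contract}
A call of \Contract{} is correct if all the calls of \Solve{} that it makes are correct.
\end{lemma}
\begin{proof}
The budget ensures termination. Assume $\|z_0-z^*\|\le R$, and let $\mathcal D$ be the closed ball of radius $5R$ around $z^*$.

\emph{One step.} In each mode we find a function $V(z)\ge\frac\mu2\|z-z^*\|^2$ and numbers $\epsilon_k\ge0$ with $\sum_{k<T}\epsilon_k\le R^2$ such that, for $z_k,u\in\mathcal D$ and $z=z_k+\tau_k(u-z_k)$,
\begin{equation}\label{eq:one}
\la\Psi_k(u)-(u-w_k),u-z^*\ra\ge A_{k+1}V(z)-A_kV(z_k)-\epsilon_k.
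\end{equation}
We use the identities
\begin{equation}\label{eq:id}
a_k(u-z^*)=A_{k+1}(z-z^*)-A_k(z_k-z^*)=a_k(z-z^*)+A_k(z-z_k).
\end{equation}

In anchor mode, take $V(z)=\la F(z),z-z^*\ra$ and $\epsilon_k=0$. By \eqref{eq:id}, the left side of \eqref{eq:one} is
\[
\la A_{k+1}F(z)-A_kF(z_k),u-z^*\ra=A_{k+1}V(z)-A_kV(z_k)+\frac{A_kA_{k+1}}{a_k}\la F(z)-F(z_k),z-z_k\ra,
\]
and the last term is nonnegative.

In gradient mode, put $S=S_F(z_0)$ and $P(z)=F(z)-S(z-z^*)$. Then $P$ is $\mu$-strongly monotone, $P(z^*)=0$, and $\|S_P\|\le6HR$ on $\mathcal D$. Define
\[
I(v,v')=\int_0^1\la P(v+s(v'-v)),v'-v\ra\,ds,\qquad V(z)=I(z^*,z)\ge\frac\mu2\|z-z^*\|^2.
\]
Monotonicity gives $I(v,v')\le\la P(v'),v'-v\ra$. By \eqref{eq:id}, $\Psi_k(u)-(u-w_k)=a_kP(z)+a_kS(u-z^*)$. As $S$ is skew-symmetric, the left side of \eqref{eq:one} equals
\[
a_k\la P(z),z-z^*\ra+A_k\la P(z),z-z_k\ra\ge a_kV(z)+A_kI(z_k,z).
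\]
The quantity $V(z_k)+I(z_k,z)-V(z)$ is the circulation of $P$ around the triangle $z^*,z_k,z$. By Green's formula it is the integral, over a parameter triangle of area $1/2$, of
\[
2\la S_P(\cdot)(z_k-z^*),z-z^*\ra=2\tau_k\la S_P(\cdot)(z_k-z^*),u-z^*\ra.
\]
Its absolute value is thus at most $150\tau_kHR^3$. Since $A_k\tau_k\le a_k$, \eqref{eq:one} holds with $\epsilon_k=150a_kHR^3$. Finally, $\sum_k\epsilon_k=9600\chi R^2\le R^2$ because $m\le1$.

\emph{Energy.} Put $\mathcal E_k=A_kV(z_k)+\frac12\|w_k-z^*\|^2$. Suppose that $z_k,u\in\mathcal D$ and $\|\Psi_k(u)\|\le\rho$. Expanding the squares turns \eqref{eq:one} into
\begin{equation}\label{eq:energy}
A_{k+1}V(z)+\tfrac12\|u-\Psi_k(u)-z^*\|^2+\tfrac12\|u-w_k\|^2\le\mathcal E_k+\tfrac12\rho^2+\epsilon_k.
\end{equation}
For $u=u_k$ the first two terms form $\mathcal E_{k+1}$. Note also that $\mathcal E_0+\sum_{k<T}(\frac12\rho^2+\epsilon_k)\le2R^2$.

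\emph{Induction.} Suppose that steps $0,\dots,k-1$ have been completed with all $u_i\in\mathcal D$. Then $z_k\in\mathcal D$ and $\mathcal E_k\le2R^2$, so $\|w_k-z^*\|\le2R$. On the sphere $\|u-z^*\|=4R$, inequality \eqref{eq:one} gives
\[
\la\Psi_k(u),u-z^*\ra\ge16R^2-8R^2-2R^2-R^2>0.
\]
By Brouwer's theorem, the unique zero $u_k^*$ of $\Psi_k$ lies within $4R$ of $z^*$. Hence every $u$ with $\|\Psi_k(u)\|\le\rho$ lies in $\mathcal D$.

It remains to check that step $k$ does not exhaust the budget. Let $\delta_i=\|u_i^*-w_i\|$. Sum \eqref{eq:energy} over the earlier steps and over step $k$ with $u=u_k^*$. This gives $\sum_{i<k}\|u_i-w_i\|^2+\delta_k^2\le4R^2$. As $\delta_i\le\|u_i-w_i\|+\rho$ for $i<k$, we get $\sum_{i\le k}\delta_i^2\le10R^2=10T\rho^2$. Step $i$ ends no later than at the first $j$ with $2^j\rho\ge\delta_i$, so it needs at most $\frac43(1+4\delta_i^2/\rho^2)$ of the budget. The total for $i\le k$ is at most $\frac43\cdot41T<64T$. Thus step $k$ is completed, with $u_k\in\mathcal D$.

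At the end, $32\|z_T-z^*\|^2\le A_TV(z_T)\le2R^2$, as required.
\end{proof}

We now count the oracle calls. The count must hold for wrong radii too.

\begin{proposition}\label{prop:cost}
Every call of \Contract{} or \Solve{} is correct. There is a constant $C_2$, depending only on $p$, such that \Contract{} makes at most $C_2\Phi(\kappa,\chi)$ oracle calls and \Solve{} makes at most $1+3C_2\Phi(\kappa',\chi')$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:solve} it suffices to treat \Contract. Call an execution of line~10 a \emph{trial}. Let $\kappa',\chi'$ be its parameters \eqref{eq:prime}, and let $\nu',m',n',\Phi'$ be the corresponding numbers \eqref{eq:sizes}.

Since $\tau_k\le(p+1)/(k+1)$, we have $A_{k+1}\tau_k^i\le\frac{64}\mu((p+1)/T)^i$ for $0\le i\le p+1$. With \eqref{eq:const} and $\rho=R/\sqrt T$, this gives in anchor mode
\[
\kappa'\le C_0\,2^{jp}\,T^{-(3p-1)/2}\kappa,\qquad\chi'\le C_0\,4^j\,T^{-5/2}\chi.
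\]
In gradient mode both bounds have an extra factor $1/T$. Put $\theta=C_02^j/T$. Then
\begin{equation}\label{eq:scale}
\nu'\le\theta\nu\ \text{ and }\ m'\le\theta m\ \text{ in both modes},\qquad(\kappa')^\alpha\le\theta\kappa^\alpha\ \text{ in gradient mode}.
\end{equation}

The budget gives $\sum4^j\le64T$, where the sum is over all trials. So there are at most $64T$ trials, and each has $\theta\le8C_0/\sqrt\Lambda<1/2$. In particular $\kappa'\le\kappa/2$. We may therefore use induction on $i$ over all calls with $1<\kappa\le2^i$, the case $i=0$ being empty. Lemmas~\ref{lem:solve} and~\ref{lem:contract} then give correctness.

Call a trial \emph{light} if $\theta N\le1$ and \emph{heavy} otherwise. A heavy trial has $2^j>\Lambda/C_0$, hence
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy}}\theta\le\frac{C_0^2}{\Lambda T}\sum4^j\le\frac16.
\end{equation}
Apart from its nested calls of \Contract, a trial uses two oracle calls: one tensor step and one test.

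In gradient mode we claim the bound $C_1\Phi$ with $C_1=514\Lambda$. Here $N=\Phi=\kappa^\alpha$. By \eqref{eq:scale}, all nested calls are again in gradient mode, light trials have $\kappa'\le1$, and heavy trials have $\Phi'\le\theta\Phi$. One more oracle call gives $S_F(z_0)$. By induction, Lemma~\ref{lem:solve}, \eqref{eq:heavy} and $T\le2\Lambda\Phi$, the cost is at most
\[
1+128T+\tfrac12C_1\Phi\le C_1\Phi.
\]

In anchor mode we claim the bound $C_2\Phi$ with $C_2=512\Lambda+768\Lambda C_1\ge C_1$. Here $N=n=\min\{\nu,m\}$, and $\min\{\nu',m'\}\le\theta n$. So a light trial has either $\kappa'\le1$ or $m'\le1$. In the second case its nested calls are in gradient mode, and
\[
\Phi'\le(\nu')^{1-\alpha}\le(\nu/n)^{1-\alpha}=\Phi/n.
\]
A heavy trial has $n'\le\max\{1,\theta n\}=\theta n$, and thus $\Phi'\le\theta\Phi$. Since $T\le2\Lambda n$ and $n\le\Phi$, the cost is at most
\[
128T+64T\cdot3C_1\Phi/n+\tfrac12C_2\Phi\le C_2\Phi.\qedhere
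\]
\end{proof}

\subsection{Restarts and local superlinear convergence}\label{sec:restart}

Algorithm~\ref{alg:main} repeats \Contract{} until plain tensor steps converge superlinearly, and then switches to them.

\begin{algorithm}[ht]
\caption{Restarted method with local tensor steps}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} $z_0$, $R\ge\|z_0-z^*\|$, $K\ge1$. Put $v_0=z_0$, $\bar R=R$.
\WHILE{$2^pL_p\bar R^{p-1}>\mu$}
\STATE $v_0\leftarrow\Contract(F,\mu,v_0,\bar R)$, run with $2^pL_p$ in place of $L_p$.
\STATE $\bar R\leftarrow\bar R/4$.
\ENDWHILE
\STATE $v_{k+1}=\mathcal T_F(v_k)$ for $k=0,\dots,K-1$.
\RETURN $v_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:mu}--\ref{as:H} hold, let $R\ge\|z_0-z^*\|$, and put $\kappa=L_pR^{p-1}/\mu$, $\chi=HR/\mu$. Algorithm~\ref{alg:main} makes $O(\cN(\kappa,\chi))+K$ oracle calls, and
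\[
\mu\|v_K-z^*\|\le\|F(v_K)\|\le2^{p+1}\mu R\,2^{-p^K}.
\]
In particular, for \eqref{eq:spp} it reaches $G(v_K)\le\e_G$ with complexity
\[
O\left(\min\Big\{\kappa^{\frac2{3p-1}},\ \kappa^{\frac2{3p+1}}(1+\chi)^{\frac4{5(3p+1)}}\Big\}+\log\log\Big(4+\frac{\mu R^2}{\e_G}\Big)\right).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:cost}, the loop maintains $\|v_0-z^*\|\le\bar R$. Its pass number $t=0,1,\dots$ costs at most $C_24^{-(p-1)\alpha t}\Phi(2^p\kappa,\chi)$. These costs sum to $O(\cN(\kappa,\chi))$.

After the loop, $2^pL_p\bar R^{p-1}\le\mu$. Put $s_k=\|v_k-z^*\|/(2\bar R)$. Then $s_0\le1/2$, and Lemma~\ref{lem:step} gives $s_{k+1}\le s_k^p$. Hence $s_k\le2^{-p^k}$, and by the same lemma
\[
\|F(v_K)\|\le2L_p\big(4\bar R\,2^{-p^{K-1}}\big)^p\le2^{p+1}\mu R\,2^{-p^K}.
\]
The last claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{Gradient norm minimization}\label{sec:grad}

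Algorithm~\ref{alg:solve} does not need strong monotonicity, so it applies directly to convex-concave problems.

\begin{theorem}\label{th:grad}
Let $F$ be monotone, satisfy Assumptions~\ref{as:L} and~\ref{as:H}, and have a zero within $R$ of $z_0$. Then $\Solve(F,z_0,R,\e_\nabla)$ returns $z$ with $\|F(z)\|\le\e_\nabla$, and its complexity is
\[
O\left(1+\cN\Big(\frac{L_pR^p}{\e_\nabla},\frac{HR^2}{\e_\nabla}\Big)\right).
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:cost}. The factor $3^{p+1}$ in \eqref{eq:prime} changes $\Phi$ by at most a constant factor.
\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

In this subsection methods are deterministic, the starting point is $0$, and queries are arbitrary. The oracle may return the value of $g$ and its derivatives of all orders. Auxiliary notation is independent of Section~\ref{sec:core}.

Index the coordinates of $x,y\in\R^D$ by $0,\dots,D-1$. We call a smooth function $g_0(x,y)$ a \emph{chain} if the following holds for every $i$: near any point with $x_j=y_j=0$ for all $j\ge i$, the function $g_0$ depends only on the coordinates with indices at most $i$. The next lemma is the usual resisting oracle argument \cite{NY83,CDHS20}.

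\begin{lemma}\label{lem:resist}
Let $g_0$ be a convex-concave chain, and let $(x^*,y^*)$ be the saddle point of $g_0+\frac\mu2(\|x\|^2-\|y\|^2)$. For every method making at most $N<D$ calls, there is $E\in\R^{3D\times D}$ with orthonormal columns such that on
\[
g(x,y)=g_0(E^\top x,E^\top y)+\tfrac\mu2(\|x\|^2-\|y\|^2)
\]
the squared distance from the output to the saddle point $(Ex^*,Ey^*)$ is at least $\sum_{j\ge N}\big((x_j^*)^2+(y_j^*)^2\big)$.
\end{lemma}
\begin{proof}
We may assume that the queries are numbered $0,\dots,N-1$, and we regard the output as query $N$. Choose the column $e_j$ orthogonal to the earlier columns and to the $x$- and $y$-parts of queries $0,\dots,\min\{j,N\}$. This imposes fewer than $3D$ conditions. Query $i$ is then orthogonal to all $e_j$ with $j\ge i$. By the chain property its answer is determined by $e_0,\dots,e_i$, so the construction is consistent. The output is orthogonal to all $e_j$ with $j\ge N$.
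\end{proof}

Our chain has $M$ blocks of length $r$. Near the solution, the end points of each block interact through a bilinear link. We switch this link off wherever it would reveal the far end of the block. This destroys convexity and concavity, and we restore them by terms that involve only one player. Such terms contribute to $L_p$ but not to $H$.

Fix the following $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\zeta$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
\item $h$ vanishes on $(-\infty,0]$, $0\le h''\le1$, and $h''=1$ on $[1,\infty)$. Thus $t-1\le h'(t)\le\max\{t,0\}$.
\item $\phi$ is even, convex, zero near $0$, and equals $|t|-\frac18$ for $|t|\ge\frac14$. Thus $|t|-\frac18\le\phi(t)\le|t|$.
\item $\ell$ is even, convex and zero on $[-\frac14,\frac14]$, with $|\ell'|\le1$. Its second derivative has compact support and is positive on $[\frac12,150]$.
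\item $\lambda\ge2$ equals $2$ on $[-2,2]$ and equals $|t|/10$ for $|t|\ge100$.
\end{itemize}
Partition the plane into
\[
\mathcal O=(-1,1)^2,\qquad\mathcal K=\{(s,s'):s>100,\ |s-s'|<s/2\},\qquad\mathcal B=\R^2\setminus(\mathcal O\cup\mathcal K).
\]
For a point $(s,s')$, define a quadratic form in the direction $(\dot s,\dot s')$ by
\[
q_{(s,s')}=\mathbf 1\{(s,s')\in\mathcal B\}\,\big(\dot s^2+\mathbf 1\{|s'|\ge1\}\,(\dot s')^2\big).
\]
It bounds the curvature that is lost in the next lemma and recovered in the one after it.

\begin{lemma}[The link]\label{lem:link}
There is a $C^\infty$ function $J(X,Y)$ of $X=(\xi,\xi')$ and $Y=(\eta,\eta')$, with bounded derivatives of each order $i\ge2$, such that:
\begin{enumerate}
\item[(a)] $J=\eta'(\xi-\xi')$ if $X\in\mathcal K$;
\item[(b)] $J$ does not depend on $(\xi',\eta')$ in the region $|\xi'|,|\eta'|<1$, and $J=0$ near the origin;
\item[(c)] $\nabla^2_{XX}J\succeq-Cq_X$ and $\nabla^2_{YY}J\preceq Cq_Y$ for an absolute constant $C$.
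\end{enumerate}
\end{lemma}
\begin{proof}
The function $\omega_0(s,s')=-h(6-s+\ell(s'/2))$ is concave. Put $\omega(s,s')=\omega_0(s,s')\zeta(s/36)\zeta(s'/36)$. On the open cone $|s-s'|<s/2$, the function $\omega_0$ vanishes when $s\ge24$, and both cutoffs equal $1$ when $s<24$. So $\omega=\omega_0$ on this cone. At points of the cone with $1\le s'\le2$ we have $s<4$, so the argument of $h$ is at least $2$. At these points, for an absolute constant $c>0$,
\begin{equation}\label{eq:omega}
\nabla^2\omega[(\dot s,\dot s')]^2\le-\tfrac14\ell''(s'/2)(\dot s')^2\le-c(\dot s')^2.
\end{equation}
Write $\lambda=\lambda(\xi)$, and set $J=J_0+J_1+\gamma J_2$, where $\gamma>0$ is chosen below and
\begin{align*}
J_0&=-\xi'\eta'\big(1-\zeta(\xi')\zeta(\eta')\big),\\
J_1&=\xi\eta'\big(1-\zeta(\xi'/\lambda)\zeta(\eta'/\lambda)\big),\\
J_2&=(1-\zeta(\xi))\,\zeta(\xi'/(2\lambda))\,\lambda^2\,\omega(\eta/\lambda,\eta'/\lambda).
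\end{align*}
The function $J_0+\xi'\eta'$ has compact support in its two variables. On the supports of $J_1-\xi\eta'$ and $J_2$, the variables on which they depend are $O(1+|\xi|)$. For $|\xi|\ge100$ these two functions are positively homogeneous of degree $2$. Hence the derivatives of $J$ of each order $i\ge2$ are bounded.

If $X\in\mathcal K$, then $\xi'>5\lambda$, so all the cutoffs in $\xi'$ vanish. This gives (a). If $|\xi'|,|\eta'|<1$, then $J_0=J_1=0$ and $J_2=(1-\zeta(\xi))\lambda^2\omega(\eta/\lambda,0)$. This gives (b).

For $X\in\mathcal O\cup\mathcal K$, the function $J$ is locally linear in $X$. For $|\xi'|<1$, the derivative $\partial_{\xi'}J$ depends only on $\eta'$, so only the $\xi\xi$ entry of $\nabla_{XX}^2J$ can be nonzero. Since the Hessian is bounded, the first part of (c) follows.

Similarly, for $|\eta'|<1$ the derivative $\partial_{\eta'}J$ depends only on $X$. This proves the second part of (c) for $Y\in\mathcal B$. For $Y\in\mathcal O$, the terms $J_0,J_1$ are linear in $Y$ and $J_2$ is concave in $Y$.

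Finally, let $Y\in\mathcal K$, so that $\eta'>50$. Locally in $Y$, the term $J_0$ is linear and $J_2$ is concave. The only possibly nonzero entry of $\nabla^2_{YY}J_1$ is the $\eta'\eta'$ entry. It is bounded, and it vanishes unless $|\xi'|\le2\lambda$ and $\lambda\le\eta'\le2\lambda$. In that case $\lambda>25$, so $|\xi|>2$ and $J_2=\lambda^2\omega(Y/\lambda)$. By \eqref{eq:omega}, a large absolute constant $\gamma$ makes $\nabla^2_{YY}J\preceq0$.
\end{proof}

For a block $x=(x_0,\dots,x_r)$, define its \emph{heights} by $v_0=x_0$, $v_r=x_r$, and $v_j=100\sqrt r\,x_j$ for $0<j<r$. Write $s=x_0$ and $s'=x_r$.

\begin{lemma}[The convex correction]\label{lem:U}
For every $r\ge1$ there is a convex $C^\infty$ function $U$ on $\R^{r+1}$ with the following properties, where the constants do not depend on $r$:
\begin{enumerate}
\item[(a)] $U=0$ near the origin; if $x_i=\dots=x_r=0$ with $i<r$, then near $x$ the function $U$ depends only on $x_0,\dots,x_i$;
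\item[(b)] if the heights form an arithmetic progression and $0\le s-s'\le s/32$, then $U=\ell(s)+\ell(s')$ near $x$;
\item[(c)] $\nabla^2U(x)\succeq c\,q_{(s,s')}$, where $c>0$;
\item[(d)] $\|\nabla^iU\|\le C_i\,r^{(3i-2)/2}$ for all $i\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\begin{gather*}
w=\Big(1,\ s,\ \phi(s'),\ \big(32r^{-1/2}\phi(r(v_{j-1}-v_j))\big)_{j=1}^r\Big),\qquad W=\|w\|,\\
U=h(W-2s-2)+\ell(s)+\ell(s').
\end{gather*}
The nonlinear entries of $w$ are convex and nonnegative, so $W$ and $U$ are convex. Property (a) holds because $\phi$ and $\ell$ vanish near $0$, and $W-2s-2=-1$ at the origin. Under the conditions of (b), $W^2\le1+3s^2<(2s+2)^2$, which proves (b).

(c) Let $(s,s')\in\mathcal B$ and $\bar s=\max\{1,|s|\}$. If $|s-s'|<\bar s/2$ and $|s|\le100$, then $|s|$ and $|s'|$ both lie in $[\frac12,150]$, and the terms $\ell(s)+\ell(s')$ suffice. In all other cases we claim that
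\begin{equation}\label{eq:W}
2s+3\le W/2.
\end{equation}
If $|s-s'|<\bar s/2$ and $|s|>100$, then $s<-100$ because $(s,s')\notin\mathcal K$, and \eqref{eq:W} is clear. If $|s-s'|\ge\bar s/2$, then the Cauchy--Schwarz inequality gives $W\ge32(|s-s'|-\frac18)\ge12\bar s$, and \eqref{eq:W} follows.

By \eqref{eq:W}, we have $1-2s/W\ge1/2$, and at the argument $W-2s-2$ we have $h''=1$ and $h'\ge W/2$. Let dots denote derivatives along a line, and write $\dot w=\dot W\,w/W+\pi$ with $\pi\perp w$. Then
\[
\ddot W=\frac{\|\pi\|^2+\la w,\ddot w\ra}W\ge\frac{\|\pi\|^2}W,\qquad\text{so}\qquad\ddot U\ge(\dot W-2\dot s)^2+\tfrac12\|\pi\|^2.
\]
Since $s$ is an entry of $w$, we have $|\dot s-\dot Ws/W|\le\|\pi\|$. Hence $|\dot W|\le2|\dot W-2\dot s|+4\|\pi\|$, and
\[
\dot s^2+\phi'(s')^2(\dot s')^2\le\|\dot w\|^2=\dot W^2+\|\pi\|^2\le66\,\ddot U.
\]
As $|\phi'(s')|=1$ for $|s'|\ge1$, this proves (c).

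(d) Let $Z=W^2$. The linear map $x\mapsto(v_{j-1}-v_j)_j$ has norm at most $200\sqrt r$. Also $|\phi'|\le1$, and the derivatives of $\phi^2$ of each order $i\ge2$ are bounded. Therefore
\[
\|\nabla Z\|\le CrW,\qquad\|\nabla^iZ\|\le C_i\,r^{i-1}r^{i/2}=C_i\,r^{(3i-2)/2}\quad(i\ge2).
\]
In particular $\|\nabla W\|\le Cr$. By the chain rule, $\nabla^iW$ is a linear combination of terms $W^{1-2l}\,\nabla^{i_1}Z\otimes\dots\otimes\nabla^{i_l}Z$ with $i_1+\dots+i_l=i$. For $i\ge2$, the term with $l=1$ is at most $C_ir^{(3i-2)/2}/W$. Each factor $\nabla^{j}Z$, $j\ge1$, is at most $C_jWr^{(3j-1)/2}$, so a term with $l\ge2$ is at most $C_iW^{1-l}r^{(3i-l)/2}$. As $W\ge1$, we get $\|\nabla^iW\|\le C_ir^{(3i-2)/2}/W$ for $i\ge2$.

Expand the $i$-th derivative of $h(W-2s-2)$ in the same way. For $l=1$ use $0\le h'\le3W$. For $l\ge2$ the derivative $h^{(l)}$ is bounded, and the other factors give at most $C_ir^{(3i-l)/2}$. The derivatives of $\ell$ are bounded, and (d) follows.
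\end{proof}

\begin{theorem}\label{th:lower}
There is $c_p>0$ with the following property. Let $\mu,R,L_p>0$ and $H\in[0,\infty]$, put $\kappa=L_pR^{p-1}/\mu$ and $\chi=HR/\mu$, and suppose $\kappa\ge1/c_p$. For every deterministic method making at most $c_p\,\cN(\kappa,\chi)$ oracle calls, there is, in a suitable dimension, a $\mu$-strongly-convex-strongly-concave $C^\infty$ function $g$ satisfying Assumptions~\ref{as:L} and~\ref{as:H}, with $\|z^*\|\le R$, on which the output $z$ has
\[
\|z-z^*\|\ge R/10,\qquad G(z)\ge\mu R^2/200,\qquad\|\nabla g(z)\|\ge\mu R/10.
\]
\end{theorem}
\begin{proof}
The first inequality implies the other two. Rescaling the argument and the values of $g$ lets us prescribe $\mu$ and $R$, and it leaves $\kappa$ and $\chi$ unchanged. So it suffices to construct an instance, with any $\mu$ and $R$, whose two condition numbers are at most $\kappa$ and $\chi$.

\emph{The instance.} Let $M\ge10^4$ and $r\ge1$ be integers, and let $D=Mr+1$. Write $\xi_b=x_{br}$, $\eta_b=y_{br}$ and $x^{(b)}=(x_{br},\dots,x_{(b+1)r})$, and define $y^{(b)}$ likewise. Let $\Gamma=C/c$, with the constants from Lemmas~\ref{lem:link}(c) and~\ref{lem:U}(c). Put $\mu=1/M$, $A=100(1+2\Gamma)M$, and
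\[
g_0(x,y)=-A\xi_0+h(\xi_M-1)+\sum_{b=0}^{M-1}\Big[J\big((\xi_b,\xi_{b+1}),(\eta_b,\eta_{b+1})\big)+\Gamma U(x^{(b)})-\Gamma U(y^{(b)})\Big].
\]
By the choice of $\Gamma$, each bracket is convex in $x$ and concave in $y$. Hence so is $g_0$.

To check the chain property, let all coordinates with indices $j\ge i$ vanish. A bracket with $(b+1)r\le i$ involves only indices at most $i$. A bracket with $br\ge i$ vanishes nearby, and a bracket with $br<i<(b+1)r$ locally involves only indices at most $i$, both by Lemmas~\ref{lem:link}(b) and~\ref{lem:U}(a). The first term of $g_0$ involves only index $0$, and the second vanishes near $\xi_M=0$. So $g_0$ is a chain.

\emph{The solution.} Let $F$ be the operator of $g_0+\frac\mu2(\|x\|^2-\|y\|^2)$, and let $t_b=A(1+\mu)^{-b}\in[A/3,A]$ for $0\le b\le M$. Define $\hat z$ by $\xi_b=\eta_b=t_b$, with the heights in each block in arithmetic progression. Lemmas~\ref{lem:link}(a) and~\ref{lem:U}(b) apply at $\hat z$. The terms with $\ell$ contribute at most $2\Gamma$ in absolute value to each of the $2M+2$ components $\xi_b,\eta_b$ of $F(\hat z)$. Without them, the components are as follows:
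\begin{itemize}
\item for $\xi_b$ with $b<M$: $t_{b+1}-t_b+\mu t_b=\mu^2t_{b+1}$;
\item for $\xi_M$: $h'(t_M-1)-t_M+\mu t_M$, of absolute value at most $\mu A+2$;
\item for $\eta_b$ with $b\ge1$: $t_b-t_{b-1}+\mu t_b=0$; for $\eta_0$: $\mu A$;
\item for the other coordinates: $\mu$ times the coordinate, of total norm at most $\mu A\sqrt{2M}/100$.
\end{itemize}
Consequently
\[
\frac{\|\hat z-z^*\|}{A\sqrt M}\le\frac{\|F(\hat z)\|}{\mu A\sqrt M}\le\frac1M+\frac2{\sqrt M}+\frac{2+4\Gamma}{\mu A}+\frac{\sqrt2}{100}<\frac1{10}.
\]
Since $\|\hat z\|\le\frac32A\sqrt M$, we get $\|z^*\|\le R:=2A\sqrt M$. The coordinates $\xi_b,\eta_b$ of $\hat z$ with $b\ge M/2$ have total norm at least $A\sqrt M/3$. So those of $z^*$ have total norm at least $A\sqrt M/5=R/10$. By Lemma~\ref{lem:resist}, a method with at most $Mr/2$ calls ends at distance at least $R/10$ from the solution of some rotated instance.

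\emph{The condition numbers.} Every coordinate occurs in at most two brackets. So Lemmas~\ref{lem:link} and~\ref{lem:U}(d) give $\|\nabla^{p+1}g_0\|=O(r^{(3p+1)/2})$. Only the links contribute to $\nabla^2_{xy}g_0$, so its Lipschitz constant is $O(1)$. The rotation preserves both bounds. As $R=O(M^{3/2})$ and $\mu=1/M$, the two condition numbers of the instance are at most
\[
C_*\,r^{(3p+1)/2}M^{(3p-1)/2}\qquad\text{and}\qquad C_*\,M^{5/2},
\]
where $C_*\ge1$ depends only on $p$. Choose
\[
M=\Big\lfloor\min\big\{(\chi/C_*)^{2/5},\ (\kappa/C_*)^{\frac2{3p-1}}\big\}\Big\rfloor.
\]
If $M\ge10^4$, put $r=\big\lfloor\big(\kappa/(C_*M^{(3p-1)/2})\big)^{2/(3p+1)}\big\rfloor\ge1$. The instance is then admissible, and
\[
Mr=\Omega\big((\kappa M)^{\frac2{3p+1}}\big)=\Omega(\cN(\kappa,\chi)).
\]

\emph{The case $M<10^4$.} Now $\cN(\kappa,\chi)=O(\kappa^{2/(3p+1)})$, and a minimization instance of the type used in \cite{ASS19,KS20} suffices. Take
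\[
g_0(x,y)=\sum_{j=0}^{D-1}\phi(x_{j-1}-x_j)^2,\qquad x_{-1}:=D,\qquad\mu=\frac1{8D^2}.
\]
This is a convex-concave chain with zero mixed Hessian and $\|\nabla^{p+1}g_0\|=O(1)$. We have $y^*=0$, and comparison with $x=(D,\dots,D)$ gives $g_0(x^*,0)+\frac\mu2\|x^*\|^2\le D/16$. Hence $\|z^*\|\le R:=D^{3/2}$ and $\sum_j\phi(x^*_{j-1}-x^*_j)\le D/4$. It follows that $x_j^*\ge D-D/4-D/8\ge D/2$ for all $j$. By Lemma~\ref{lem:resist}, $D/2$ calls leave a distance of at least $R/10$. The first condition number is $O(D^{(3p+1)/2})$, so for large $\kappa$ we may take $D=\Omega(\kappa^{2/(3p+1)})$.
\end{proof}

Taking $\mu=20\e_\nabla/R$ in Theorem~\ref{th:lower} shows that Theorem~\ref{th:grad} is also optimal up to a constant factor, once $L_pR^p/\e_\nabla$ exceeds a constant.

\section{Discussion}\label{sec:disc}

Theorems~\ref{th:main} and~\ref{th:lower} identify $\cN(\kappa,\chi)$ as the leading term in the deterministic complexity of \eqref{eq:spp}. There are three regimes. For $\chi\le1$ the term is $\kappa^{2/(3p+1)}$, as in minimization, however large the mixed Hessian itself is. For $\chi\ge\kappa^{5/(3p-1)}$ it is the known worst-case value $\kappa^{2/(3p-1)}$, and no improvement over \eqref{eq:sota} is possible. In between, it is a product of powers of the two condition numbers. Thus the whole gap between the exponents for minimization and for SPP is due to the variation of the mixed Hessian. Compared with \eqref{eq:old}, our bound has a smaller exponent in every regime, has no logarithmic factor, and needs neither $L_1$ nor $L_2$.

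The results concern oracle calls only. Tensor steps are assumed to be computed exactly, the method needs $\mu$, $R$, $L_p$ and $H$, and its constants are large. Three questions remain open: whether the same bound holds with constraints, whether it is attained by a single-loop method that adapts to $H$, and whether Theorem~\ref{th:lower} extends to randomized methods.

\begin{thebibliography}{99}\small
\bibitem{AZ18} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{ASS19} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.
\bibitem{BL22} B. Bullins, K. A. Lai. Higher-order methods for convex-concave min-max optimization and monotone variational inequalities. SIAM J. Optim. 32, 2022.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
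\bibitem{CHJJS22} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{CLLZ25} L. Chen, C. Liu, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity. COLT, 2025. arXiv:2506.08362.
\bibitem{CL24} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25, 2024.
\bibitem{CZLLLZ26} L. Chen, X. Zhang, C. Liu, J. Li, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity. arXiv:2604.19462.
\bibitem{CZWLCZ26} L. Chen, X. Zhang, H. Wang, C. Liu, Y. Chen, J. Zhang. Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463.
\bibitem{CLO17} Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. Math. Program. 165, 2017.
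\bibitem{JM22} R. Jiang, A. Mokhtari. Generalized optimistic methods for convex-concave saddle point problems. arXiv:2202.09674.
\bibitem{JY26} R. Jiang, T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.
\bibitem{KS20} G. Kornowski, O. Shamir. High-order oracle complexity of smooth and strongly convex optimization. arXiv:2010.06642.
\bibitem{KG22} D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{Li26} Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, Z. Lin. Near-optimal higher-order oracle complexity for convex--concave minimax optimization. arXiv:2609.28246.
\bibitem{LJ22} T. Lin, M. I. Jordan. Perseus: a simple and optimal high-order method for variational inequalities. arXiv:2205.03202.
\bibitem{MS12} R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 2012.
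\bibitem{MS13} R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.
\bibitem{NY83} A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{OKDG20} P. Ostroukhov, R. Kamalov, P. Dvurechensky, A. Gasnikov. Tensor methods for strongly convex strongly concave saddle point problems and strongly monotone variational inequalities. arXiv:2012.15595.
\bibitem{Pod26} I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
\bibitem{WL20} Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. NeurIPS, 2020. arXiv:2006.06359.
\bibitem{ZWZFLL26} H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.
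\bibitem{ZCPLYZ26} X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.
\end{thebibliography}

\end{document}
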